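\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Intersection property for factorisation spaces without positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
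Sergeant-Perthuis proved that a strictly positive function which factorises over each of several complexes factorises over their intersection. We find the exact condition under which positivity can be given up on a prescribed set $W$ of variables, the other variables being required only to have a safe symbol. The intersection property holds for all state spaces if and only if connectedness and the existence of transversals pass from the complexes to their intersection. For $W=\emptyset$ this condition is automatic, and the positive theorem is recovered. When $W$ contains all the variables, the result covers arbitrary nonnegative functions, and for finitely many variables the condition is decidable in polynomial time. The same condition governs closures of factorisation spaces and join dependencies. We deduce sharp forms, for functions with zeros, of the existence of a minimal factorisation and of the Hammersley--Clifford theorem.
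\end{abstract}

\section{Introduction}

\subsection{Intersection property}

\subsubsection{Graphoids and positivity}

Discrete random variables with a strictly positive joint law satisfy the intersection axiom of graphoids \cite{Pearl},
\[
X\indep Y\mid (Z,T)\ \text{ and }\ X\indep T\mid (Z,Y)
\quad\Longrightarrow\quad X\indep (Y,T)\mid Z .
\]
The axiom fails when $Z$ is constant and $X=Y=T$ is a fair coin. The supports on which it survives are known; see \cite{Fink,Peters} and the survey \cite{Boege}.

Each of the three statements in the axiom is a factorisation of the joint law. Sergeant-Perthuis \cite{SP} showed that the axiom is one instance of a theorem on arbitrary families of factorisations, again under strict positivity. We ask which instances of that theorem remain true when zeros are allowed.

\subsubsection{Factorisation spaces with zeros}

Let $I$ be any set and let $(E_i)_{i\in I}$ be nonempty sets, the \emph{state spaces}. Write $E_a=\prod_{i\in a}E_i$ and $E=E_I$, and let $x_a$ be the projection of $x\in E$ on $E_a$. A \emph{complex} on $I$ is a nonempty collection of finite subsets of $I$ that is closed under taking subsets. These are the nonempty lower sets of \cite{SP} without their infinite members, which do not affect the factorisation spaces defined there.

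\begin{defn}[Factorisation spaces]
For a complex $\A$, let $\N_\A$ be the set of finite products of functions $x\mapsto f_a(x_a)$, where $a\in\A$ and $f_a:E_a\to[0,\infty)$. Let $\F_\A$ be the set of strictly positive members of $\N_\A$. When $I$ and $E$ are finite, let $\ov\N_\A$ be the closure of $\N_\A$, or equivalently of $\F_\A$, in $[0,\infty)^E$.
\end{defn}

Families of complexes $(\A_j)_{j\in J}$ are always nonempty, and may be infinite. The main theorem of \cite{SP} is the identity
\begin{equation}\label{eq:SP}
\bigcap_{j\in J}\F_{\A_j}=\F_{\bigcap_{j\in J}\A_j}.
\end{equation}
We weaken its positivity assumption variable by variable.

\begin{defn}[Safe symbols]
An element $o_i\in E_i$ is a \emph{safe symbol} for $f:E\to[0,\infty)$ if, whenever $f(x)>0$, the value of $f$ remains positive when $x_i$ is replaced by $o_i$. For $W\subseteq I$, we say that $f$ is \emph{safe outside $W$} if every $i\notin W$ has a safe symbol.
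\end{defn}

Strictly positive functions are safe outside $\emptyset$. A function whose zero set depends only on $x_W$ is safe outside $W$. Every function is safe outside $I$.

\subsubsection{Main theorem}

Fix $W\subseteq I$. The \emph{graph} of a complex $\A$ has vertex set $I$, and its edges are the two-element members of $\A$. A nonempty set is \emph{connected in $\A$} if it induces a connected subgraph. A \emph{cluster} of $\A$ is either a singleton of $I$ or a finite subset of $W$ that is connected in $\A$. A \emph{transversal} of a family of sets is a set that meets each of them.

\begin{defn}
For complexes $(\A_j)_{j\in J}$ and $\C$, consider the following conditions.
\begin{itemize}
\item[(C)] A set which is a cluster of every $\A_j$ is a cluster of $\C$.
\item[(T)] A finite family of clusters of $\C$ which has a transversal in every $\A_j$ has a transversal in $\C$.
\end{itemize}
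In (T) the transversal in $\A_j$ may depend on $j$.
\end{defn}

\begin{thm}[Intersection property without positivity]\label{main}
Let $I$ be any set, $W\subseteq I$, $(\A_j)_{j\in J}$ any family of complexes on $I$, and $\C=\bigcap_j\A_j$. The following are equivalent.
\begin{enumerate}
\item Conditions \textup{(C)} and \textup{(T)} hold.
\item For all state spaces, every $f\in\bigcap_j\N_{\A_j}$ that is safe outside $W$ belongs to $\N_\C$.
\item Statement 2 holds for finite $E$ and functions whose zero set depends only on $x_W$.
\item Statement 2 holds for finite $E$ and functions with values in $\{0,1\}$.
\end{enumerate}
If $I$ is finite, they are also equivalent to the following.
\begin{enumerate}
\item[5.] For all finite $E$, every $f\in\bigcap_j\ov\N_{\A_j}$ that is safe outside $W$ belongs to $\ov\N_\C$.
\end{enumerate}
\end{thm}

For $W=\emptyset$ all clusters are singletons and both conditions hold trivially, so Theorem \ref{main} contains \eqref{eq:SP}. For $W=I$ it describes all the families for which
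\[
\bigcap_{j\in J}\N_{\A_j}=\N_{\bigcap_{j\in J}\A_j}
\]
on all state spaces, with no assumption on the support. For two complexes $\A,\B$ on a finite set, (T) asks that any $a\in\A$ and $b\in\B$ be separated by a member of $\A\cap\B$ (Corollary \ref{two}). This separator replaces the set $a\cap b$ of the positive theory. For one fixed choice of state spaces the conditions are sufficient, but we do not claim that they are necessary.

The finite case of \eqref{eq:SP} goes back to \cite[Appendix B]{Lauritzen}. Later work showed that the intersection property characterises the families of vector spaces which have an interaction decomposition \cite{SP2,BPSV}. For functions restricted to a fixed finite support, such decompositions are tied to the Cohen--Macaulay property by a criterion of Garsia \cite{Garsia}; see \cite[Section 4]{BSM}. These results are linear, and do not say whether the zeros themselves factorise.

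For $W=I$, statement 4 says that a set of join dependencies is equivalent to a single one, and the closest earlier results come from database theory. Beeri, Fagin, Maier and Yannakakis \cite{BFMY} treat the case where each $\A_j$ has two maximal members. Gyssens and Paredaens \cite{GP,Gyssens} decompose a given join dependency into an equivalent set of smaller ones. To our knowledge the criterion of Theorem \ref{main} is new, as is the equivalence of the problems for relations, for nonnegative functions and for closures.

The proof draws on several known ideas: M\"obius inversion at a safe symbol \cite{Moussouris,Lauritzen}, collapsibility \cite{AE}, decomposition by clique separators \cite{Tarjan,Leimer}, and testing dependencies on relations with two rows \cite{SDPF}. The families in (T) resemble the brambles of Seymour and Thomas \cite{ST}.

\subsection{Hammersley--Clifford theorem}

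A law that is globally Markov for a graph need not factorise over its cliques \cite{Moussouris}. It does so if every variable has a safe symbol, and other sufficient conditions on the support are given in \cite{Chandgotia,KS}. It does so for every support exactly when the graph is chordal \cite{Lauritzen,GMS}.

As in \cite{SP}, Markov properties can be written as intersections of factorisation spaces. Theorem \ref{main} then gives one statement of which the safe symbol theorem and the chordal theorem are the cases $W=\emptyset$ and $W=I$. Globally Markov laws that are safe outside $W$ always factorise if and only if every chordless cycle of length at least four has two non-adjacent vertices outside $W$ (Corollary \ref{HC}).

\subsection{Structure of this document}

Section \ref{sec:atoms} decomposes a function along the separating members of a complex. Section \ref{sec:finite} proves that (C) and (T) are sufficient for finite $I$, and that they are necessary. Section \ref{sec:infinite} completes the proof of Theorem \ref{main} and treats densities. Section \ref{sec:app} explains how to check the conditions and applies them to minimal factorisations and Markov properties.

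\section{Separators and factorisation spaces}\label{sec:atoms}

In this section all sets of variables are finite. To treat statements 2 and 5 together, we let $\M$ stand either for $\N$ throughout or for $\ov\N$ throughout. In the second case the state spaces are finite.

We set $0^{-1}=0$, so that $(uv)^{-1}=u^{-1}v^{-1}$ for all $u,v\ge0$. We write $\A|F=\{a\in\A:a\subseteq F\}$. For $R\subseteq E$, let $\N_\A(R)$ be the set of restrictions to $R$ of members of $\N_\A$, and let $\ov\N_\A(R)$ be its closure in $[0,\infty)^R$. Both are stable under products.

\begin{lem}\label{basic}
Let $\A$ be a complex on $I$.
\begin{enumerate}
\item $\M_\A$ is stable under products and under $\phi\mapsto\phi^{-1}$.
\item Fixing the variables outside $F$ sends $\M_\A$ into $\M_{\A|F}$.
\item If $I=d_1\sqcup d_2$ and no member of $\A$ meets both parts, then every $\phi\in\M_\A$ is the product of a nonnegative function of $x_{d_1}$ and one of $x_{d_2}$.
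\end{enumerate}
\end{lem}

\begin{proof}
For $\N$ these statements are immediate. Products and item 2 pass to limits. So does item 3, because nonnegative matrices of rank at most one form a closed set. Finally let $\phi=\lim\phi_n$ with $\phi_n\in\N_\A$. Then $\phi^t\in\ov\N_\A$ for $t>0$, so $\one_{\{\phi>0\}}=\lim_{t\to0}\phi^t$ is in $\ov\N_\A$. Hence so is $\phi^{-1}=\lim_n\one_{\{\phi>0\}}\phi_n^{-1}$.
\end{proof}

\subsection{Flaps and atoms}

Let $G$ be a graph on a finite set $W$, and let $\LL$ be a complex on $W$ whose members are cliques of $G$. Connectedness and components refer to $G$. For $K\subseteq W$ put $\ov K=W\setminus K$, and let $\partial K$ be the set of vertices of $\ov K$ that have a neighbour in $K$.

\begin{defn}
A \emph{flap} is a connected set $K$ with $\partial K\in\LL$. A set $P\subseteq W$ is \emph{collapsible} if every component of $\ov P$ is a flap. An \emph{atom} is a collapsible set $P$ such that $P\setminus s$ is empty or connected for every $s\in\LL$. For collapsible $P$ and $a\subseteq W$, put
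\[
\rho_P(a)=(a\cap P)\cup\bigcup\{\partial K:\ K\text{ is a component of }\ov P\text{ that meets }a\}\subseteq P .
\]
\end{defn}

\begin{lem}\label{atom}
For every flap $K$ there is an atom $P$ with $\partial K\subsetneq P\subseteq K\cup\partial K$.
\end{lem}

\begin{proof}
The set $K\cup\partial K$ is collapsible, since every component of its complement has its boundary in $\partial K$. Let $P$ be collapsible with $\partial K\subsetneq P\subseteq K\cup\partial K$, and suppose that $P\setminus s$ has at least two components for some $s\in\LL$. It suffices to find a smaller collapsible set satisfying the same inclusions.

As $\partial K$ is a clique, some component $B$ of $P\setminus s$ avoids it. Let $B'$ be the union of $B$ and of the components $L$ of $\ov P$ such that $\partial L$ meets $B$. Each such $\partial L$ is a clique contained in $P$, so it lies in $B\cup s$. Hence $B'$ is connected and $\partial B'\subseteq s\cap P$.

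Put $P'=P\setminus B$. The components of $\ov{P'}$ are $B'$ and the remaining components of $\ov P$, so $P'$ is collapsible. It contains $\partial K$. If $P'=\partial K$, then $K$ and $B'$ are both the component of $\ov{P'}$ that contains $B$. This gives $P'=\partial B'\subseteq s$, so $B$ is the only component of $P\setminus s$, a contradiction.
\end{proof}

Let $(\LL_j)_{j\in J}$ be further complexes on $W$. We shall use (T) in the following form.
\begin{itemize}
\item[(T$'$)] A family of connected subsets of $G$ which has a transversal in every $\LL_j$ has a transversal in $\LL$.
\end{itemize}

\begin{lem}\label{shadow}
Assume \textup{(T$'$)}. For every atom $P$ there is $j\in J$ such that $\rho_P(a)\in\LL$ for all $a\in\LL_j$.
\end{lem}

\begin{proof}
If $P\in\LL$, any $j$ will do. Otherwise, for $s\in\LL$, the set $P\setminus s$ is nonempty and connected, and therefore so is
\[
D_s=(P\setminus s)\cup\bigcup\{K:\ K\text{ is a component of }\ov P,\ \partial K\not\subseteq s\}.
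\]
A set $a$ meets $D_s$ exactly when $\rho_P(a)\not\subseteq s$. So $a$ is a transversal of $(D_s)_{s\in\LL}$ exactly when $\rho_P(a)\notin\LL$.

Let $a\in\LL$. If $a\subseteq P$, then $\rho_P(a)=a$. If $a$ meets a component $K$ of $\ov P$, then $a\subseteq K\cup\partial K$ because $a$ is a clique, and $\rho_P(a)=\partial K$. In both cases $\rho_P(a)\in\LL$. Thus the family has no transversal in $\LL$, and by (T$'$) it has none in some $\LL_j$.
\end{proof}

\subsection{Markov functions}

For $x,z\in E_W$, let $x_Kz_{\ov K}$ be the point equal to $x$ on $K$ and to $z$ on $\ov K$.

\begin{defn}
A function $\phi:E_W\to[0,\infty)$ is \emph{$G$-Markov} if, for all $K\subseteq W$,
\begin{equation}\label{eq:markov}
\phi(x)\,\phi(z)=\phi(x_Kz_{\ov K})\,\phi(z_Kx_{\ov K})\qquad\text{whenever }x_{\partial K}=z_{\partial K}.
\end{equation}
\end{defn}

A function of the variables of a clique is $G$-Markov, since a clique lies in $K\cup\partial K$ or in $\ov K$. Products, inverses and limits of $G$-Markov functions are $G$-Markov.

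\begin{lem}\label{markov}
Let $(\B_j)_{j\in J}$ be complexes on $W$ such that every set connected in all the $\B_j$ is connected in $G$. Then every $\phi\in\bigcap_j\M_{\B_j}$ is $G$-Markov.
\end{lem}

\begin{proof}
Fix $K\neq\emptyset$ and a value of $x_{\partial K}$, and let $\psi$ be the resulting function of the variables in $W\setminus\partial K$. We may assume that $\psi$ is not identically zero. Write $\psi=\prod_d\psi_d(x_d)$, with $\psi_d\ge0$, over a partition of $W\setminus\partial K$ that has as many blocks as possible.

Let $d$ be a block. Fix the variables outside $d$ as in a point where $\psi>0$. This shows that $\psi_d\in\M_{\B_j|d}$ for every $j$. By Lemma \ref{basic}(3) and maximality, $d$ is connected in every $\B_j$, hence in $G$. As $d$ avoids $\partial K$, it is contained in $K$ or disjoint from $K$. So $\psi$ is a function of $x_K$ times a function of the other variables, which gives \eqref{eq:markov}.
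\end{proof}

The next proposition is the main step. We cut the function into pieces indexed by atoms, and use a different factorisation on each piece.

\begin{prop}\label{relative}
Assume \textup{(T$'$)}. Let $g,h$ be $G$-Markov, and suppose that $g$ vanishes outside $R=\{h>0\}$. If $g|_R\in\M_{\LL_j}(R)$ for every $j$, then $g|_R\in\M_\LL(R)$.
\end{prop}

\begin{proof}
We may assume $R\neq\emptyset$. All functions below are considered on $R$.

\emph{Step 1: removing a flap.} For each flap $K$, choose a map $z^K:R\to R$ such that $z^K(x)$ depends only on $x_{\partial K}$ and agrees with $x$ on $\partial K$. Choose it so that $g(z^K(x))>0$ whenever $g(y)>0$ for some $y$ with $y_{\partial K}=x_{\partial K}$. Writing $z=z^K(x)$, put
\[
\tau_Kx=z_Kx_{\ov K},\qquad \eta_Kx=x_Kz_{\ov K},\qquad q_K(x)=g(\eta_Kx)\,g(z)^{-1}.
\]
Both $\tau_Kx$ and $\eta_Kx$ lie in $R$, by \eqref{eq:markov} for $h$. The function $q_K$ depends only on $x_{K\cup\partial K}$, and
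\begin{equation}\label{eq:flap}
g(x)=g(\tau_Kx)\,q_K(x).
\end{equation}
Indeed, if $g(z)>0$ this is \eqref{eq:markov} for $g$, and if $g(z)=0$ both sides vanish.

\emph{Step 2: retracting on a collapsible set.} Let $P$ be collapsible, and let $\sigma_P:R\to R$ be the composite of the $\tau_L$ over the components $L$ of $\ov P$. For distinct components $L,L'$, the map $\tau_L$ does not change the coordinates in $L'\cup\partial L'$. So these maps commute, and iterating \eqref{eq:flap} gives
\begin{equation}\label{eq:retract}
g(x)=g(\sigma_Px)\prod_Lq_L(x).
\end{equation}
Moreover $(\sigma_Px)_a$ depends only on $x_{\rho_P(a)}$. If $P$ is an atom and $j$ is given by Lemma \ref{shadow}, composition with $\sigma_P$ therefore sends $\N_{\LL_j}(R)$ into $\N_\LL(R)$, and likewise for the closures. Hence
\begin{equation}\label{eq:atom}
g\circ\sigma_P\in\M_\LL(R)\qquad\text{for every atom }P.
\end{equation}

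\emph{Step 3: induction on flaps.} We show by induction on $|K|$ that $q_K\in\M_\LL(R)$ for every flap $K$. Take $P$ from Lemma \ref{atom}. A component $L$ of $\ov P$ avoids $\partial K$, so there are two cases. Either $L\subseteq K$, and then $L\neq K$ and $L\cup\partial L\subseteq K\cup\partial K$. Or $L$ is disjoint from $K\cup\partial K$, and then $L\cup\partial L\subseteq\ov K$.

The point $\eta_Kx$ agrees with $x$ on $K\cup\partial K\supseteq P$, and with $z^K(x)$ on $\ov K$. Applying \eqref{eq:retract} at this point gives
\begin{equation}\label{eq:rec}
q_K(x)=g(\sigma_Px)\cdot\prod_{L\subseteq K}q_L(x)\cdot
\Big(g(z^K(x))^{-1}\prod_{L\not\subseteq K}q_L(z^K(x))\Big).
\end{equation}
The first factor is in $\M_\LL(R)$ by \eqref{eq:atom}, and the second by induction. The third depends only on $x_{\partial K}$, and $\partial K\in\LL$. This completes the induction.

Finally, the empty set is collapsible and $\sigma_\emptyset$ is constant. So \eqref{eq:retract} with $P=\emptyset$ shows that $g|_R\in\M_\LL(R)$.
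\end{proof}

\section{Intersection property for finitely many variables}\label{sec:finite}

\subsection{Sufficiency of the conditions}

\begin{rem}\label{restrict}
If (C) and (T) hold for $(\A_j)$, $\C$ and $W$, then for every $F\subseteq I$ they hold for $(\A_j|F)$, $\C|F$ and $W\cap F$. Indeed, the clusters of $\A|F$ are the clusters of $\A$ contained in $F$, and a transversal of such clusters can be intersected with $F$.
\end{rem}

In the following theorem $\C$ need not be the intersection of the $\A_j$. It therefore also provides coarser factorisations when the intersection property fails.

\begin{thm}\label{suff}
Let $I$ be finite, and let $(\A_j)_{j\in J}$ and $\C$ be complexes satisfying \textup{(C)} and \textup{(T)}. Every $f\in\bigcap_j\M_{\A_j}$ that is safe outside $W$ belongs to $\M_\C$.
\end{thm}

\begin{proof}
Put $V=I\setminus W$ and choose safe symbols $o\in E_V$. We argue by induction on $|V|$; the argument includes the case $V=\emptyset$. For $\phi:E\to[0,\infty)$ and $e\subseteq V$, put
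\[
\phi^e(x)=\phi(x_{W\cup e}\,o_{V\setminus e}),\qquad
\varepsilon(e)=(-1)^{|V\setminus e|},\qquad
\nabla\phi=\prod_{e\subseteq V}(\phi^e)^{\varepsilon(e)} .
\]
For $e\neq V$, the function $f^e$, seen on $E_{W\cup e}$, lies in every $\M_{\A_j|(W\cup e)}$ and is safe outside $W$. By Remark \ref{restrict} and induction, $f^e\in\M_\C$. By Lemma \ref{basic},
\[
h=\prod_{e\subsetneq V}(f^e)^{-\varepsilon(e)}\in\M_\C .
\]
Let $g=\nabla f=fh^{-1}$ and $R=\{h>0\}$. Thus $R$ is the set where $f^e>0$ for all $e\neq V$. The symbols being safe, $R$ contains $\{f>0\}$, and so $f=gh$.

It suffices to prove that $g|_R\in\M_\C(R)$. Indeed, if $g=u$ on $R$ with $u\in\N_\C$, then $f=uh$. If $g=\lim u_n$ on $R$ with $u_n\in\N_\C$, then $f=\lim u_nh$.

Let $\phi=\prod_{a\in\A_j}\phi_a\in\N_{\A_j}$ satisfy $\phi^e>0$ on $R$ for all $e\neq V$. Suppose that $a$ misses some $v\in V$. Then $\phi_a^{e\cup\{v\}}=\phi_a^e>0$ on $R$ for all $e\subseteq V\setminus\{v\}$, so the terms of $\nabla\phi_a$ cancel in pairs. Hence
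\begin{equation}\label{eq:star}
\nabla\phi=\prod_{a\in\A_j,\ a\supseteq V}\nabla\phi_a\qquad\text{on }R,
\end{equation}
and $\nabla\phi_a$ depends only on $x_a$. If $\M=\N$, we apply this to $\phi=f$. If $\M=\ov\N$, we apply it, for large $n$, to $\phi_n\in\N_{\A_j}$ tending to $f$. Then $\nabla\phi_n\to g$ on $R$, because $\varepsilon(V)=1$ and the other terms have positive limits.

If $V\notin\A_j$ for some $j$, this gives $g=1$ on $R$ and we are done. Otherwise put
\[
\LL_j=\{s\subseteq W:s\cup V\in\A_j\},\qquad \LL=\{s\subseteq W:s\cup V\in\C\},
\]
and let $G$ be the graph of $\C|W$. Given a family of connected subsets of $G$, we may add to it the singletons of $V$ and apply (T). This proves (T$'$). For the empty family it shows that $\LL$ is nonempty, so $\LL$ is a complex. Its members are cliques of $G$.

Fix $\xi\in E_V$, and let $f_\xi,g_\xi,h_\xi,R_\xi$ be the sections at $x_V=\xi$. The function $h_\xi\in\M_{\C|W}$ is $G$-Markov. So is $f_\xi$, by (C) and Lemma \ref{markov} applied to the $\A_j|W$. So, therefore, is $g_\xi=f_\xi h_\xi^{-1}$, which vanishes outside $R_\xi$. By \eqref{eq:star}, $g_\xi|_{R_\xi}\in\M_{\LL_j}(R_\xi)$ for every $j$. Proposition \ref{relative} gives $g_\xi|_{R_\xi}\in\M_\LL(R_\xi)$.

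As $\xi$ varies, the factors indexed by a given $s\in\LL$ form a function of $x_{s\cup V}$, and $s\cup V\in\C$. Hence $g|_R\in\M_\C(R)$.
\end{proof}

\subsection{Necessity of the conditions}

The counterexamples involve finitely many variables, and $I$ may be any set here.

\begin{prop}\label{nec}
Let $\C=\bigcap_j\A_j$, and suppose that \textup{(C)} or \textup{(T)} fails. Then for some finite $E$ there is $f\in\bigcap_j\N_{\A_j}$, safe outside $W$, which is not a limit of members of $\N_\C$. One can take $f$ with values in $\{0,1\}$. One can also take $f$ with a zero set that depends only on $x_W$.
\end{prop}

\begin{proof}
Suppose that (C) fails. There is a finite $d\subseteq W$, connected in every $\A_j$, and a partition $d=d_1\sqcup d_2$ into nonempty sets such that no member of $\C$ meets both. Let $E_i=\{0,1\}$ for $i\in d$, and let the other $E_i$ be singletons. Let $f$ be the indicator of the set of $x$ that are constant on $d$. It is the product of the $\one_{\{x_i=x_{i'}\}}$ over the edges of $\A_j$ inside $d$, so $f\in\N_{\A_j}$. Let $x^{uv}$ be equal to $u$ on $d_1$ and to $v$ on $d_2$. Every $\phi\in\N_\C$ satisfies $\phi(x^{00})\phi(x^{11})=\phi(x^{01})\phi(x^{10})$, and $f$ does not. This $f$ has both additional properties.

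Suppose now that (T) fails for clusters $D_1,\dots,D_k$ of $\C$, with transversals $a_j\in\A_j$. Note that $k\ge1$. Let
\[
E_i=\{0,1\}^{\{l\,:\,i\in D_l\}},
\]
so that variable $i$ holds one bit $x_{i,l}$ for each cluster that contains it. For $v\in\{0,1\}^k$ define $x^v$ by $x^v_{i,l}=v_l$, and let $S$ be the set of these $2^k$ points. As each $D_l$ is connected in $\C$, the function $\one_S$ is the product of the $\one_{\{x_{i,l}=x_{i',l}\}}$ over all $l$ and all edges $\{i,i'\}$ of $\C$ inside $D_l$. So $\one_S\in\N_\C$, and $\one_S$ depends only on $x_W$.

For $t\ge0$, let $f_t$ be obtained from $\one_S$ by changing its value at $x^{(1,\dots,1)}$ to $t$. Since $x^v_{a_j}$ determines $v$, the function $f_t$ is the product of $\one_S$ and a function of $x_{a_j}$. Hence $f_t\in\N_{\A_j}$ for all $j$.

On the other hand, every $c\in\C$ misses some $D_l$, and then $x^v_c$ is unchanged when $v_l$ is flipped. So every $\phi\in\N_\C$ satisfies
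\[
\prod_{\sum_l v_l\text{ even}}\phi(x^v)=\prod_{\sum_l v_l\text{ odd}}\phi(x^v),
\]
and $f_t$ does not when $t\neq1$.

The zero set of $f_2$ depends only on $x_W$. The function $f_0$ has values in $\{0,1\}$, and it is safe outside $W$. Indeed, a variable $i\notin W$ lies only in clusters equal to $\{i\}$, so setting its bits to zero turns $x^v$ into some $x^{v'}$ with $v'\le v$.
\end{proof}

\begin{rem}
On these state spaces $\bigcap_j\N_{\A_j}$ is not equal to $\N_\B$ for any complex $\B$. Otherwise \eqref{eq:SP} would give $\F_\B=\F_\C$, and $f\in\N_\B$ would be a limit of members of $\F_\C$.
\end{rem}

\section{Extension to infinite sets of variables and to densities}\label{sec:infinite}

\begin{proof}[Proof of Theorem \ref{main}]
Statement 2 implies 3 and 4. By Proposition \ref{nec}, each of 3, 4 and 5 implies 1. For finite $I$, Theorem \ref{suff} shows that 1 implies 2 and 5.

It remains to show that 1 implies 2 for infinite $I$. Let $f\in\bigcap_j\N_{\A_j}$ be safe outside $W$. One of its factorisations shows that $f$ depends only on $x_F$ for some finite $F$. Fixing the variables outside $F$ in each factorisation, we see that $f$, as a function on $E_F$, lies in every $\N_{\A_j|F}$. It is safe outside $W\cap F$. By Remark \ref{restrict} and Theorem \ref{suff} it lies in $\N_{\C|F}$, so $f\in\N_\C$.
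\end{proof}

Like \eqref{eq:SP}, Theorem \ref{main} concerns identities that hold everywhere, and it says nothing about measurability. For $W=I$, choosing the points $z^K$ at random gives the version needed for densities.

\begin{prop}
Let $I$ be finite, and assume \textup{(C)} and \textup{(T)} with $W=I$. Let the $E_i$ be standard Borel spaces with nonzero $\sigma$-finite measures $\mu_i$, and let $\mu$ be their product. Suppose that a Borel function $f:E\to[0,\infty)$ is, for every $j$, equal $\mu$-almost everywhere to a member of $\N_{\A_j}$ with Borel factors. Then the same holds for $\N_\C$.
\end{prop}

\begin{proof}
We may replace the $\mu_i$ by equivalent probability measures. There are finitely many distinct $\A_j$, so we can choose factorisations that all hold on one conull Borel set $E^\circ$.

Given $K$, let $\nu_K$ be the law of a pair $(x,z)$ in which $x$ has law $\mu$ and $z$ is obtained from $x$ by resampling the coordinates outside $\partial K$. Almost surely the finite box $\prod_i\{x_i,z_i\}$ lies in $E^\circ$. Lemma \ref{markov}, applied on that box, shows that $f$ satisfies \eqref{eq:markov} for $\nu_K$-almost every pair.

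We follow the proof of Proposition \ref{relative} with $g=f$, $h=1$, $\LL=\C$ and $\LL_j=\A_j$. Let $\omega=(\omega_K)$ be independent uniform variables indexed by the flaps, independent of $x$. Choose $z^K$ as a Borel function of $(x_{\partial K},\omega_K)$ that agrees with $x$ on $\partial K$. Its other coordinates are given the product law, conditioned on $\{f(x_{\partial K},\cdot)>0\}$ when this set is not null. Such a function exists because every probability kernel into a standard Borel space is realised by a measurable function of its argument and a uniform variable \cite[Lemma 3.22]{Kallenberg}.

The law of $(x,z^K)$ is absolutely continuous with respect to $\nu_K$, and almost surely $f(z^K)=0$ implies $f(x)=0$. So \eqref{eq:flap} holds almost surely. It then holds at any random point $y$ that is independent of $\omega_K$ and has an absolutely continuous law, and $\tau_Ky$ and $\eta_Ky$ again have absolutely continuous laws.

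The maps composed in \eqref{eq:retract} and \eqref{eq:rec} are indexed by distinct flaps. Hence these identities hold, and $\sigma_Px\in E^\circ$, for almost every $(x,\omega)$. By Fubini's theorem we can fix $\omega$ so that they all hold for almost every $x$. Then \eqref{eq:atom} and Step 3 apply, with Borel factors and equalities almost everywhere.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Checking the conditions}

\begin{cor}\label{two}
Let $\A,\B$ be complexes on a finite set, and let $G$ be the graph of $(\A\cap\B)|W$. The statements of Theorem \ref{main} hold for $(\A,\B)$ if and only if:
\begin{enumerate}
\item every subset of $W$ connected in both $\A$ and $\B$ is connected in $G$;
\item for all $a\in\A$ and $b\in\B$, some $c\in\A\cap\B$ contains $a\cap b$ and meets every path of $G$ from $a$ to $b$.
\end{enumerate}
\end{cor}

\begin{proof}
The first item is (C). The largest family with transversals $a$ and $b$ consists of all the clusters that meet both. Points of $a\cap b$ and paths of $G$ from $a$ to $b$ are such clusters, and every such cluster contains one of them. So the second item is (T).
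\end{proof}

\begin{ex}
Let $\C$ be generated by the edges of the grid $\{1,2,3\}^2$. Obtain $\A$ by adding the subsets of $a=\{1,2\}^2$, and $\B$ by adding those of $b=\{2,3\}^2$. Then $\A\cap\B=\C$. A set that is connected in $\C$ and meets $a$ and $b$ contains the centre $22$ or one of the paths $p=\{12,13,23\}$ and $p'=\{21,31,32\}$. So (T) holds exactly when $p\cup p'\not\subseteq W$.

If a set violates (C), each of its components in $\C$ meets $a$ and $b$. Since the centre is adjacent to both paths, such a set contains $p\cup p'$. Thus one safe symbol, at any of the six sites off the diagonal, gives the intersection property. Positivity in the three diagonal variables does not.
\end{ex}

Deciding implication between join dependencies is NP-hard in general \cite{FT}. The intersection property is easier.

\begin{prop}
Let $I$ and $J$ be finite and $W=I$. Given the maximal members of the $\A_j$, one can decide in polynomial time whether the statements of Theorem \ref{main} hold.
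\end{prop}

\begin{proof}
Here Proposition \ref{relative} is applied with $g=f$, $h=1$, $\LL=\C$ and $\LL_j=\A_j$, and membership in $\C$ can be tested in polynomial time. If a member of $\C$ disconnects a connected set $P$, then an inclusion-minimal such member is a clique and a minimal separator of the graph induced on $P$. The minimal separators of a graph that are cliques can be listed in polynomial time \cite{Leimer}. So the construction of Lemma \ref{atom} takes polynomial time.

Starting from the components of $G$, the recursion \eqref{eq:rec} visits at most $|I|$ pairs $(K,P)$, because the sets $K\cap P$ are nonempty and pairwise disjoint. For each of these $P$, and for $P=\emptyset$, run two tests.
\begin{itemize}
\item Test whether, for some $j$, $\rho_P(a)\in\C$ for every maximal $a\in\A_j$.
\item For each component $L$ of $\ov P$, start from the single block $I\setminus\partial L$. As long as a block is disconnected in some $\A_j$, split it into its components there. Test whether $L$ is a union of the final blocks.
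\end{itemize}
If the first test fails, (T) fails by Lemma \ref{shadow}. If the second fails, some final block violates (C). If all tests succeed, successive splitting as in Lemma \ref{markov} shows that every $f\in\bigcap_j\N_{\A_j}$ satisfies \eqref{eq:markov} for these sets $L$. The recursion uses no other instance of \eqref{eq:markov} or of Lemma \ref{shadow}, so $f\in\N_\C$.
\end{proof}

\subsection{Minimal factorisation}

A strictly positive function that factorises has a least factorisation \cite{CY,SP}. This is contained in the case $W=\emptyset$ of the next result, with $\B$ the complex of all finite sets.

\begin{cor}
Let $\B$ be a complex on any set $I$, and let $W\subseteq I$. The following are equivalent.
\begin{enumerate}
\item For all state spaces and every $f\in\N_\B$ that is safe outside $W$, there is a least complex $\A\subseteq\B$ with $f\in\N_\A$.
\item Every cycle of the graph of $\B$ has at least two vertices outside $W$.
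\end{enumerate}
\end{cor}

\begin{proof}
Let $v,i_1,\dots,i_m$ be a cycle with all $i_l\in W$. Let $\A_1$ be generated by its edges other than $\{v,i_1\}$, and $\A_2$ by its edges other than $\{v,i_m\}$. The clusters $\{v\}$ and $\{i_1,\dots,i_m\}$ violate (T). By Theorem \ref{main}, some $f$ that is safe outside $W$ factorises over $\A_1$ and $\A_2$ but not over $\A_1\cap\A_2$. So 1 fails.

Now assume 2. By Theorem \ref{main}, it suffices to check (C) and (T) for any family of complexes $\A_j\subseteq\B$, with intersection $\C$. The graph of $\B|W$ is a forest. A subset of $W$ that is connected in $\A_j$ spans a subtree of this forest whose edges all belong to $\A_j$. This gives (C).

Consider a nonempty finite family of clusters of $\C$ with transversals $a_j\in\A_j$. Let $e$ be the set of $v\notin W$ such that $\{v\}$ is in the family. Then $e\subseteq a_j$ for all $j$. If no member of the family lies in $W$, then $e\in\C$ is a transversal. So assume that some member $D$ lies in $W$.

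Suppose that there is $v\in e$. No triangle consists of $v$ and two vertices of $W$, so $a_j\cap W$ is a single vertex $i_j\in D$. Two distinct $i_j$, joined by a path in $D$, would form with $v$ a cycle excluded by 2. So all the $i_j$ equal one vertex $i$, and $e\cup\{i\}\in\C$ is a transversal.

Suppose that $e=\emptyset$, so that all members are subtrees of the forest. If two of them are disjoint, then every $a_j\cap W$ is the unique edge joining these two, and this edge is a transversal in $\C$. Otherwise, by the Helly property of subtrees, the members have a common vertex $i$. Either $D=\{i\}$ or $i$ lies on an edge of $\C$, and in both cases $\{i\}\in\C$.
\end{proof}

\subsection{Markov properties and Hammersley--Clifford}

Let $H$ be a graph on a finite set $I$, and let $\C$ be its complex of cliques. A \emph{hole} is a chordless cycle of length at least four. Two sets \emph{touch} if they intersect or are joined by an edge. For sets $A,B$ that do not touch, possibly empty, let $[A,B]$ be the complex of the sets that miss $A$ or miss $B$.

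A probability law on a finite $E$ lies in $\N_{[A,B]}$ exactly when $X_A\indep X_B\mid X_{I\setminus(A\cup B)}$. It is \emph{globally Markov} when this holds for all such $A,B$. It is \emph{pairwise Markov} when this holds for all such $A,B$ with at most one element each. In both cases the complexes $[A,B]$ have intersection $\C$.

\begin{cor}[Hammersley--Clifford with zeros]\label{HC}
Let $W\subseteq I$, and consider the probability laws, on all finite state spaces, that are safe outside $W$.
\begin{enumerate}
\item All those that are globally Markov lie in $\N_\C$ if and only if every hole of $H$ has two non-adjacent vertices outside $W$.
\item All those that are pairwise Markov lie in $\N_\C$ if and only if any three vertices of $W$ span at least two edges and every maximal clique of $H$ meets every edge contained in $W$.
\end{enumerate}
\end{cor}

\begin{proof}
Nonzero functions on a finite $E$ can be normalised, so by Theorem \ref{main} we need only translate (C) and (T). A family has no transversal in $[A,B]$ exactly when one member lies in $A$ and another lies in $B$.

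1. If $d=A\sqcup B$ with $A,B$ nonempty and not touching, then $d$ is disconnected in $[A,B]$. So (C) always holds. Condition (T) says that every family of pairwise touching clusters has a clique as a transversal.

Suppose that the vertices outside $W$ of some hole are pairwise adjacent. They are then among two consecutive vertices $u,v$ of the hole. The sets $\{u\}$, $\{v\}$ and the rest of the hole are pairwise touching clusters. No clique meets all three, since a hole contains no triangle. So (T) fails.

Conversely, assume the condition on holes, and let $F$ be the union of a nonempty family of pairwise touching clusters. Then $F\setminus W$ is a clique, so $F$ contains no hole. A finite graph without holes is the intersection graph of subtrees of a tree \cite{Gavril}; let $(T_i)_{i\in F}$ be such subtrees. The sets $\bigcup_{i\in D}T_i$, for $D$ in the family, are pairwise intersecting subtrees, so they share a node $t$. The clique $\{i\in F:t\in T_i\}$ is a transversal.

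2. The only set that is disconnected in $[\{i\},\{i'\}]$ is $\{i,i'\}$. So (C) says that all subsets of $W$ with at least three elements are connected in $H$, and it is enough to ask this of those with exactly three. The families in (T) are those whose singleton members form a clique. Every other cluster contains an edge inside $W$, and these edges are themselves clusters. So (T) says that every clique is contained in a clique that meets all these edges, which is the stated condition on maximal cliques.
\end{proof}

For $W=I$, the condition on triples in item 2 is Mat\'u\v s's condition for the pairwise and global Markov properties to coincide \cite{Matus}.

\begin{thebibliography}{99}

\bibitem{AE} S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. \emph{Biometrika} 70 (1983), 567--578.

\bibitem{BFMY} C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM} 30 (1983), 479--513.

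\bibitem{BPSV} D. Bennequin, O. Peltre, G. Sergeant-Perthuis and J. P. Vigneaux. Extra-fine sheaves and interaction decompositions. arXiv:2009.12646.

\bibitem{BSM} B. Blum-Smith and S. Marques. Comparing the face rings of a boolean complex and its barycentric subdivision. arXiv:2507.20037.

\bibitem{Boege} T. Boege. On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

\bibitem{CY} T. H. Chan and R. W. Yeung. Probabilistic inference using function factorization and divergence minimization. In \emph{Towards an Information Theory of Complex Networks}, Springer, 2011, 47--74.

\bibitem{Chandgotia} N. Chandgotia. Generalisation of the Hammersley--Clifford theorem on bipartite graphs. arXiv:1406.1849.

\bibitem{Fink} A. Fink. The binomial ideal of the intersection axiom for conditional probabilities. \emph{J. Algebraic Combin.} 33 (2011), 455--463.

\bibitem{FT} P. C. Fischer and D.-M. Tsou. Whether a set of multivalued dependencies implies a join dependency is NP-hard. \emph{SIAM J. Comput.} 12 (1983), 259--266.

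\bibitem{Garsia} A. M. Garsia. Combinatorial methods in the theory of Cohen--Macaulay rings. \emph{Adv. Math.} 38 (1980), 229--266.

\bibitem{Gavril} F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{J. Combin. Theory Ser. B} 16 (1974), 47--56.

\bibitem{GMS} D. Geiger, C. Meek and B. Sturmfels. On the toric algebra of graphical models. \emph{Ann. Statist.} 34 (2006), 1463--1492.

\bibitem{Gyssens} M. Gyssens. On the complexity of join dependencies. \emph{ACM Trans. Database Syst.} 11 (1986), 81--108.

\bibitem{GP} M. Gyssens and J. Paredaens. On the decomposition of join dependencies. In \emph{Proceedings of PODS}, 1984.

\bibitem{KS} T. Kahle and S. Sullivant. Lattice supported distributions and graphical models. arXiv:2411.03139.

\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, second edition. Springer, 2002.

\bibitem{Lauritzen} S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

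\bibitem{Leimer} H.-G. Leimer. Optimal decomposition by clique separators. \emph{Discrete Math.} 113 (1993), 99--123.

\bibitem{Matus} F. Mat\'u\v s. On equivalence of Markov properties over undirected graphs. \emph{J. Appl. Probab.} 29 (1992), 745--749.

\bibitem{Moussouris} J. Moussouris. Gibbs and Markov random systems with constraints. \emph{J. Statist. Phys.} 10 (1974), 11--33.

\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{Peters} J. Peters. On the intersection property of conditional independence and its application to causal discovery. \emph{J. Causal Inference} 3 (2015), 97--108.

\bibitem{SDPF} Y. Sagiv, C. Delobel, D. S. Parker and R. Fagin. An equivalence between relational database dependencies and a fragment of propositional logic. \emph{J. ACM} 28 (1981), 435--453.

\bibitem{SP} G. Sergeant-Perthuis. Bayesian/Graphoid intersection property for factorisation spaces. arXiv:1903.06026.

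\bibitem{SP2} G. Sergeant-Perthuis. Intersection property and interaction decomposition. arXiv:1904.09017.

\bibitem{ST} P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B} 58 (1993), 22--33.

\bibitem{Tarjan} R. E. Tarjan. Decomposition by clique separators. \emph{Discrete Math.} 55 (1985), 221--232.

\end{thebibliography}

\end{document}
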